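# Low Tucker rank tensor completion with sparse factors: a threshold for the sparsity weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Zhang, Chen, and Qi relax low Tucker rank tensor completion by adding truncated nuclear norms of the factor matrices to $\lambda$ times the $\ell_1$ norms of the core and the factors. We ask whether the global minimizers of this model return the underlying tensor. We consider $n\times\cdots\times n$ tensors of fixed order $m\ge3$ with bounded rank, coherence, and condition number. If the truncation levels equal the Tucker ranks and $\lambda\le c/\sqrt n$, then $O(n\log n)$ random entries give exact recovery with high probability, which is the optimal order. Once the bounds on the class are large enough, the worst-case sample size is at least a constant times $n^m\min(1,\lambda)^{2(m-1)}$. For every fixed $\lambda$ and all large $n$, there is such a tensor, of large constant rank, on which the model fails when a single entry is missing. If all ranks are overestimated, this happens for every $\lambda>0$.

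**KEYWORDS**

exact recovery, sample complexity, sparsity, tensor completion, truncated nuclear norm, Tucker rank

## 1 | INTRODUCTION

Images, videos, and volume data are naturally stored as tensors, and often only some of their entries are known. Low rank tensor completion fills in the others by looking for the simplest tensor that fits the data [1, 2]. For an $m$th order tensor $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ observed on a set $\Omega$, the Tucker rank version is

$$\min_{\mathcal Y}\ \sum_{i=1}^m\operatorname{rank}(Y_{(i)})\quad\text{s.t.}\quad P_\Omega(\mathcal Y)=P_\Omega(\mathcal X).\tag{1}$$

Yu et al. [3] showed that the ranks in (1) can be moved onto square factor matrices $V_i\in\mathbb R^{n\times n}$. They then proposed the relaxation

$$\begin{aligned}\min\quad&\sum_{i=1}^m\big(\|V_i\|_{*,r_i}+\lambda\|V_i\|_1\big)+\lambda\|\mathcal H\|_1\\ \text{s.t.}\quad&P_\Omega(\mathcal H\times_1V_1\cdots\times_mV_m)=P_\Omega(\mathcal X),\end{aligned}\tag{2}$$

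where $\|\cdot\|_{*,r_i}$ is the truncated nuclear norm (TNN) of Hu et al. [4] and $\|\cdot\|_1$ is the entrywise norm. Their analysis concerns stationary points of a penalized form of (2), and they close by noting that the sparsity terms may relax the problem too much. Related models appear in References 5 and 6, and Reference 7 gives error bounds for a nonnegative model with $\ell_0$ penalties. We know of no result that says whether solving (2) gives back $\mathcal X$.

Such guarantees exist for other models. For incoherent tensors of bounded Tucker rank, Yuan and Zhang [8] obtained exact recovery from $O(n^{3/2}\log^2n)$ entries, the smallest bound that we know of in this setting. Xia and Yuan [9] reached the same exponent in polynomial time for $m=3$. Ghadermarzy et al. [10] obtained approximate recovery from $O(n)$ entries. Hamaguchi and Tanigawa [11] proved that $(1+o(1))n\log n$ entries determine a generic tensor of bounded CP rank, and they point out that genericity and incoherence are incomparable.

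In this article, we show that the behavior of (2) changes at the scale $\lambda\asymp n^{-1/2}$. All statements are for fixed $m\ge3$ and for tensors of bounded rank, coherence, and condition number.

- With the true ranks $r_i$ and $\lambda\le c/\sqrt n$, model (2) is exact from $O(n\log n)$ random entries (Theorem 2). For well-conditioned tensors of known rank, this lowers the exponent $3/2$ to the optimal value $1$, without genericity.
- For a sufficiently large class, the worst-case sample size is at least of order $n^m\min(1,\lambda)^{2(m-1)}$ (Corollary 1).
- For any fixed $\lambda$, one missing entry can defeat (2), whatever the $r_i$ are. When every $r_i$ exceeds the true rank, this happens for all $\lambda>0$ (Theorem 1). Problem (1) recovers the same tensor from the same data.

The failure has the following cause. An $\ell_1$-optimal decomposition may have linearly dependent factor columns. In our example, one row in each mode can be made cheaper by moving it along this dependence. Any $m-1$ of these moves leave the tensor unchanged, while all $m$ together change exactly one entry. If that entry is missing, the model profits by getting it wrong.

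The main work is to control the global optimum of the nonconvex $\ell_1$ cost over decompositions of every width. For the convex $\ell_1$ decomposition norm of a matrix the corresponding problem is easy, since that norm equals the entrywise norm [12].

Section 2 fixes the notation. The counterexample is built in Section 3, and exact recovery is proved in Section 4. Section 5 draws the consequences for the sample size, and Section 6 lists what remains open.

## 2 | PRELIMINARIES

We use the unfoldings $X_{(i)}$ and mode products $\times_i$ of Reference 14, and put $[n]=\{1,\dots,n\}$. For $A=(A_1,\dots,A_m)$, write $\mathcal G\times A=\mathcal G\times_1A_1\cdots\times_mA_m$. A single matrix in place of $A$ is used in every mode. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\|\cdot\|_*$ is the nuclear norm. An array is $O(x)$ if its $\ell_1$ norm is $O(x)$.

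As in the algorithm of Reference 3, $\|V\|_{*,k}=\sum_{j>k}\sigma_j(V)$. This is the nuclear norm distance to the matrices of rank at most $k$, so

$$\begin{gathered}\big|\|V\|_{*,k}-\|V'\|_{*,k}\big|\le\|V-V'\|_*\le\|V-V'\|_1,\\ \|PVP'\|_{*,k}\le\|P\|_2\|V\|_{*,k}\|P'\|_2.\end{gathered}\tag{3}$$

**Definition 1.** A nonzero tensor $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ is *$\mu$-regular* if the following hold for each $i$. The orthogonal projector $P_i$ onto the column space of $X_{(i)}$ has diagonal entries at most $\mu/n$, and the ratio of any two nonzero singular values of $X_{(i)}$ is at most $\mu$.

The first condition is the usual incoherence [15]. It forces $\operatorname{rank}X_{(i)}\le\mu$.

**Definition 2.** Model (2) *returns* $\mathcal Y$ if $\mathcal Y=\mathcal H\times V$ for some global minimizer. It *recovers* $\mathcal X$ if it returns only $\mathcal X$.

Minimizers exist because $\lambda>0$. For any $\nu>0$, substitute $V_i=\nu^{-1/(m+1)}A_i$ and $\mathcal H=\nu^{m/(m+1)}\mathcal G$. The product is unchanged, and the objective becomes a positive multiple of

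$$f_\nu(\mathcal G,A)=\|\mathcal G\|_1+\frac1\nu\sum_i\|A_i\|_1+\frac1{\lambda\nu}\sum_i\|A_i\|_{*,r_i}.\tag{4}$$

Decompositions with fewer than $n$ columns are padded with zeros. Since the objective is homogeneous, recovery is also unaffected by scaling $\mathcal X$.

We recall three classical facts, due to Rotfel'd, to Mirsky, and to Horn and Hadamard.

**Lemma 1** ([16, 17]).

(a) *If $\phi:[0,\infty)\to[0,\infty)$ is concave and $\phi(0)=0$, then $Z\mapsto\sum_j\phi(\sigma_j(Z))$ is subadditive.*

(b) $\sum_j|\sigma_j(Z)-\sigma_j(Z')|\le\|Z-Z'\|_*$.

(c) *If $A$ and $B$ have $Q$ rows, then $|\det(AGB^T)|$ is at most $\prod_{j\le Q}\sigma_j(G)$ times the product of the Euclidean norms of all rows of $A$ and $B$.*

Finally, for a vector $a$, the inequality $\|a\|_2^2\le\|a\|_1\|a\|_\infty$ gives

$$\|a\|_1-\|a\|_\infty\le2(\|a\|_1-\|a\|_2).\tag{5}$$

## 3 | FAILURE OF EXACT RECOVERY

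Fix $m\ge3$ and an integer $K\ge\max(10^4,m^2)$, and put $Q=K+1$. In Sections 3.1 and 3.2, constants depend only on $m$ and $K$. In particular, they do not depend on the number of columns of any matrix.

### 3.1 | Two stability lemmas

Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1^T$. Let $W^\circ=[-\mathbf 1,\ I_K]$, with columns indexed by $\mathbb Z_Q=\{0,\dots,K\}$. Its row space consists of the vectors with zero sum, and $W^\circ W^{\circ T}=I+J$. This factorization has one more column than the rank requires. We show that it is $\ell_1$-optimal in a stable way.

**Lemma 2.** *There are $\beta_0,c>0$ with the following property. Let $WB^T=I_K+J$ and $\|W\|_1+\|B\|_1\le4K+\beta$, where $0<\beta\le\beta_0$. After a simultaneous permutation and sign change of the columns, there is a diagonal $D=I+O(\sqrt\beta)$ such that $W'=[W^\circ D,\ 0]$ and $B'=[W^\circ D^{-1},\ 0]$ satisfy*

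$$\|W\|_1+\|B\|_1\ge\|W'\|_1+\|B'\|_1+c\big(\|W-W'\|_1+\|B-B'\|_1\big).$$

*In particular, every factorization has $\|W\|_1+\|B\|_1\ge4K$.*

*Proof.* Let $a_j,b_j$ be the columns of $W,B$, and set

$$\ell_j=\sqrt{\|a_j\|_1\|b_j\|_1},\qquad q_j=\sqrt{\|a_j\|_2\|b_j\|_2}\le\ell_j,\qquad h_j=\max(\ell_j-1,0).$$

Order them so that $\ell_0\ge\ell_1\ge\cdots$. Put $\zeta=\sum_j\ell_j-2K$, so that $\zeta\le\beta/2\le1$.

We first find one dominant term. Lemma 1(a) with $\phi(x)=\min(1,\sqrt x)$ gives $\sum_j\min(1,q_j)\ge K$, and hence $\sum_jh_j\le K+1$. Since $\ell_j^2\le\ell_j+\ell_jh_j$,

$$K^2+K=\|I+J\|_1\le\sum_j\ell_j^2\le2K+1+\ell_0(K+1).$$

Thus $\ell_0\ge K-2$. It follows that $\sum_{j\ge1}h_j\le4$, that $\ell_j\le5$ for $j\ge1$, and that $\sum_{j\ge1}\ell_j^2\le K+23$.

Let $R=J-a_0b_0^T$, so that $Z:=\sum_{j\ge1}a_jb_j^T=I+R$. Put $\Delta=\|R\|_1$ and $\rho=\|R\|_*$. Then $\Delta\le2K+23\le3K$. We have $b_0^T\mathbf 1\ne0$, since otherwise $\Delta\ge\|R\mathbf 1\|_1=K^2$. So we may write $a_0b_0^T=(\mathbf 1+a')(\mathbf 1+b')^T$ with $b'^T\mathbf 1=0$, which gives

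$$R=-a'\mathbf 1^T-(\mathbf 1+a')b'^T.$$

From $R\mathbf 1=-Ka'$ we get $\|a'\|_1\le\Delta/K\le3$. Then $\|\mathbf 1+a'\|_1\|b'\|_1\le2\Delta$ gives $\|b'\|_1\le3\Delta/K$. As $\|\mathbf 1+a'\|_2\le2\sqrt K$, we obtain $\rho\le7\Delta/\sqrt K$. Also $\ell_0^2=\|J-R\|_1$, so $|\ell_0-K|\le\Delta/K$.

Put $\xi=\sum_{j\ge1}\ell_j-K=\zeta+K-\ell_0$. Parts (a) and (b) of Lemma 1, applied to $Z$, give

$$\sum_{j\ge1}\big(\ell_j-\min(1,q_j)\big)\le\xi+\rho.\tag{6}$$

Each summand dominates both $h_j$ and $\ell_j-q_j$. The diagonal of $R$ has $\ell_1$ norm at most $\rho$, so

$$K+\Delta-2\rho\le\|Z\|_1\le\sum_{j\ge1}\ell_j^2\le K+\xi+5(\xi+\rho).\tag{7}$$

Therefore $\Delta\le6\xi+7\rho\le6\zeta+(6/K+49/\sqrt K)\Delta$, which yields $0\le\Delta\le12\zeta$. In particular, $\xi,\rho,a',b'$ are all $O(\zeta)$.

We now identify the other terms. By (6) and (7),

$$\sum_{j\ge1}\ell_j|1-\ell_j|=\sum_{j\ge1}(\ell_j-\ell_j^2+2\ell_jh_j)=O(\zeta).$$

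Since $\sum_{j\ge1}\ell_j=K+O(\zeta)$, for small $\beta_0$ we have $\ell_1,\dots,\ell_K=1+O(\zeta)$ and $\sum_{j>K}\ell_j=O(\zeta)$.

For $0\le j\le K$, write $a_j=d_j\hat a_j$ and $b_j=\hat b_j/d_j$, with $d_j>0$ and $\|\hat a_j\|_1=\|\hat b_j\|_1=\ell_j$. For $j\ge1$, (5) and (6) show that $\hat a_j$ and $\hat b_j$ are within $O(\zeta)$ of signed coordinate vectors. Their outer products sum to $I+O(\zeta)$. Hence, after permuting and changing signs, both are within $O(\zeta)$ of column $j$ of $W^\circ$. The same holds for $j=0$, because $a',b'=O(\zeta)$.

Let $\tau=\sum_{j>K}(\|a_j\|_1+\|b_j\|_1-2\ell_j)\ge0$. Then

$$\|W\|_1+\|B\|_1=4K+2\zeta+\tau+\sum_{j\le K}(d_j+d_j^{-1}-2)\ell_j.$$

Thus $D=\operatorname{diag}(d_j)=I+O(\sqrt\beta)$. The cost of $(W,B)$ exceeds that of $(W',B')$ by $2\zeta+\tau+O(\beta\zeta)\ge\zeta+\tau$, while their distance is $O(\zeta)+\tau$. ∎

Let $\mathcal C$ be the indicator tensor of $\{j\in\mathbb Z_Q^m:j_1+\cdots+j_m\equiv0\}$. Every fiber of $\mathcal C$ contains exactly one nonzero entry. The next proof is the usual dual certificate argument for $\ell_1$ minimization [18].

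**Lemma 3.** *There is $c>0$ such that $\mathcal E\times W^\circ=0$ implies $\|\mathcal C+\mathcal E\|_1\ge\|\mathcal C\|_1+c\|\mathcal E\|_1$.*

*Proof.* The hypothesis means $\mathcal E\times(I-J/Q)=0$. Let $\mathcal Z$ equal $1$ on the support of $\mathcal C$ and $-1/K$ elsewhere. All its fibers have zero sum, so $\langle\mathcal Z,\mathcal E\rangle=0$. If $\mathcal E'$ is the part of $\mathcal E$ outside the support of $\mathcal C$, then

$$\|\mathcal C+\mathcal E\|_1\ge\langle\mathcal Z,\mathcal C+\mathcal E\rangle+(1-1/K)\|\mathcal E'\|_1=\|\mathcal C\|_1+(1-1/K)\|\mathcal E'\|_1.$$

Suppose that $\mathcal E'=0$. Then

$$\|\mathcal E\|_F=\|\mathcal E-\mathcal E\times(I-J/Q)\|_F\le\sum_i\|\mathcal E\times_i(J/Q)\|_F=\frac m{\sqrt Q}\|\mathcal E\|_F,$$

so $\mathcal E=0$. Thus $\|\mathcal E'\|_1$ is a norm on the finite-dimensional space in question, and it is equivalent to $\|\mathcal E\|_1$. ∎

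### 3.2 | A tensor with a rigid decomposition

Take new labels $P=\{p_0,\dots,p_K\}$ and put $\Gamma=[K]$. For $x\in\Gamma$, let $w_x=(p_x,p_0,\dots,p_0)\in P^{m-1}$. These tuples are distinct, and they are nonconstant because $m\ge3$.

For $\varepsilon>0$, let $A^\circ=\operatorname{diag}(I_P,\varepsilon W^\circ)$. Its rows are labeled by $P\sqcup\Gamma$ and its columns by $P\sqcup\mathbb Z_Q$. Define a core $\mathcal G^\circ$ that vanishes except as follows.

- It equals $1$ at $(p,\dots,p)$ for $p\in P$.
- For each mode $i$, it equals $\varepsilon W^\circ(x,j)$ where the $i$th index is $j\in\mathbb Z_Q$ and the other indices form $w_x$.
- It equals $\varepsilon^2\mathcal C$ on $\mathbb Z_Q^m$.

The tensor $\mathcal T^\circ=\mathcal G^\circ\times A^\circ$ has side $r=2K+1$. Its mode-$i$ fiber at $(p,\dots,p)$ is the coordinate vector $e_p$. Its mode-$i$ fiber at $w_x$ is zero on $P$ and equals $\varepsilon^2(I+J)e_x$ on $\Gamma$. Hence $\mathcal T^\circ$ has Tucker rank $(r,\dots,r)$.

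Put $L(\mathcal G,A)=\|\mathcal G\|_1+\sum_i\|A_i\|_1$, and measure distances between decompositions in this norm. The decomposition above has cost

$$L^\circ=(m+1)Q+4mK\varepsilon+Q^{m-1}\varepsilon^2.$$

A *rescaling* is a decomposition with factors $A^\circ D_i$ and core $\mathcal G^\circ\times(D_1^{-1},\dots,D_m^{-1})$, possibly padded with zeros, where the $D_i$ are diagonal with entries in $[0.9,1.1]$.

**Lemma 4.** *There are $\varepsilon,c>0$ with the following property. Let $\mathcal T^\circ=\mathcal G\times A$ be a decomposition of any widths with $L(\mathcal G,A)\le L^\circ+\varepsilon^2$. After permuting columns and changing their signs, with the matching changes in the core, some rescaling $(\mathcal G',A')$ satisfies*

$$L(\mathcal G,A)\ge L(\mathcal G',A')+c\,L(\mathcal G-\mathcal G',A-A').$$

*Proof.* Throughout, $\varepsilon$ is sufficiently small. Call a change of decomposition *profitable* if it lowers $L$ by at least a fixed positive multiple of the distance moved. It suffices to reach a rescaling by a bounded number of profitable changes.

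*Step 1: the large entries.* The restriction of $\mathcal T^\circ$ to $P^m$ is the unit diagonal tensor. Hence $I_Q=A_1^PG_{(1)}B^T$, where $A_i^P$ consists of the rows $P$ of $A_i$, and row $p$ of $B$ is the Kronecker product of the rows $A_i(p,\cdot)$, $i\ge2$.

By Lemma 1(c), the $(m+1)Q$ numbers $\sigma_j(G_{(1)})$, $j\le Q$, and $\|A_i(p,\cdot)\|_2$ have product at least $1$. So their sum is at least $(m+1)Q$. It is also at most $L(\mathcal G,A)\le(m+1)Q+O(\varepsilon)$. Summing $x-1-\log x$ over these numbers shows that each is $1+O(\sqrt\varepsilon)$. Comparing the two bounds on their sum gives $\|A_i(p,\cdot)\|_1-\|A_i(p,\cdot)\|_2=O(\varepsilon)$.

By (5), each such row has one entry of modulus $1+O(\sqrt\varepsilon)$, and the rest of the row is $O(\varepsilon)$. Different rows have this entry in different columns, since the identity above and its analogues in the other modes give $A_i^P$ a right inverse of size $O(1)$. Label that column $p$, and make $a_{i,p}=A_i(p,p)$ positive. Call these columns *heavy* and all other columns *light*.

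Now $\mathcal G(p,\dots,p)\prod_ia_{i,p}=1+O(\varepsilon)$. By the arithmetic–geometric mean inequality, the entries $a_{i,p}$ and $\mathcal G(p,\dots,p)$ cost at least $(m+1)Q-O(\varepsilon)$. All other entries therefore have total size $O(\varepsilon)$.

*Step 2: removing stray entries.* For $w\in P^{m-1}$, indexed by the modes $l\ne i$, put $\alpha_{i,w}=\prod_{l\ne i}a_{l,w(l)}=1+O(\sqrt\varepsilon)$. Call the following entries *principal*.

- The entries $a_{i,p}$ and $\mathcal G(p,\dots,p)$.
- The block of $A_i$ in the rows $\Gamma$ and the light columns. Write it as $\varepsilon W_i$.
- The core entries with a light index $j$ in position $i$ and $w_x$ elsewhere. Write them as $\varepsilon B_i(x,j)/\alpha_{i,w_x}$.
- The subtensor $\mathcal G^L$ of the core in which all indices are light.

Then $W_i,B_i=O(1)$. Call all remaining entries *stray*, and let $\theta=O(\varepsilon)$ be their total $\ell_1$ norm. We claim that

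$$\begin{gathered}\mathcal G(p,\dots,p)\prod_ia_{i,p}=1+O(\varepsilon\theta),\qquad W_iB_i^T=I+J+O(\theta),\\ \mathcal G^L\times W=\varepsilon^2\,\mathcal C\times W^\circ+O(\theta^2).\end{gathered}\tag{8}$$

For the first equation, expand $\mathcal T^\circ(p,\dots,p)=1$. Every other term contains either an off-diagonal core entry and a stray factor entry, or $m$ stray factor entries.

For the second, fix $i$ and $w\in P^{m-1}$. Contract $\mathcal G$ with the rows $w$ of the factors other than $A_i$. This gives a vector $g$ such that $A_ig$ is the fiber of $\mathcal T^\circ$ at $w$. Split it into its heavy part $g^H$ and light part $g^L$. The core entries with a light index total $O(\varepsilon)$, so

$$g^L=\alpha_{i,w}\big(\mathcal G(j,w)\big)_{j\text{ light}}+O(\varepsilon\theta).$$

The rows $P$ of $A_i$ have heavy block $I+O(\sqrt\varepsilon)$ and light block $O(\theta)$. Write the rows $\Gamma$ as $[F_i,\ \varepsilon W_i]$.

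If $w=(p,\dots,p)$, then $g^L=O(\theta)$, and the rows $P$ give $g^H=e_p+O(\sqrt\varepsilon)$. The rows $\Gamma$ give $F_ig^H=-\varepsilon W_ig^L$. Letting $p$ range over $P$, we get $F_i=O(\varepsilon\theta)$.

If $w=w_x$, then $g^L=\varepsilon B_i^Te_x+O(\varepsilon\theta)$, and the rows $P$ give $g^H=O(\varepsilon\theta)$. The rows $\Gamma$ give $\varepsilon^2(I+J)e_x=\varepsilon^2W_iB_i^Te_x+O(\varepsilon^2\theta)$, as claimed.

For the third equation, expand the restriction of $\mathcal T^\circ$ to $\Gamma^m$, which is $\varepsilon^{m+2}\mathcal C\times W^\circ$. The subtensor $\mathcal G^L$ contributes $\varepsilon^m\mathcal G^L\times W$. Stray core entries have a heavy index, so they contribute $O(\theta\cdot\varepsilon\theta\cdot\varepsilon^{m-1})$. The other principal core entries have at least $m-1\ge2$ heavy indices, so they contribute $O((\varepsilon\theta)^2\varepsilon^{m-2})$. This proves (8).

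By (8), each $W_i$ has a right inverse of size $O(1)$. We can therefore remove all three error terms by changing the principal core entries by $O(\varepsilon\theta)$. Do so, and set the stray entries to zero. The result is again a decomposition of $\mathcal T^\circ$. Its cost has dropped by at least $\theta/2$ and it has moved by at most $2\theta$, so the change is profitable.

*Step 3: the light entries.* Now (8) holds with $\theta=0$, and

$$L^\circ+\varepsilon^2\ge(m+1)Q+\big(1-O(\sqrt\varepsilon)\big)\varepsilon\sum_i(\|W_i\|_1+\|B_i\|_1)+\|\mathcal G^L\|_1.$$

Each summand is at least $4K$ by Lemma 2. Hence each is at most $4K+O(\sqrt\varepsilon)$, and $\mathcal G^L=O(\varepsilon^{3/2})$. Lemma 2 supplies pairs $(W_i',B_i')$ with $D_i=I+O(\varepsilon^{1/4})$. Let $\delta$ be their total distance from the pairs $(W_i,B_i)$.

Substituting these pairs moves the decomposition by $O(\varepsilon\delta)$ and lowers the cost by at least $(c-O(\sqrt\varepsilon))\varepsilon\delta$. It disturbs the third equation of (8) by $O(\varepsilon^{3/2}\delta)$. We repair this by a change of the same order in $\mathcal G^L$, using right inverses of the $W_i'$. The combined change is profitable. So is deleting the entries of $\mathcal G^L$ that now multiply a zero column.

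Finally, $\mathcal E=\mathcal G^L\times D-\varepsilon^2\mathcal C$ satisfies $\mathcal E\times W^\circ=0$. Since $D_i=I+O(\varepsilon^{1/4})$, Lemma 3 shows that replacing $\mathcal G^L$ by $\varepsilon^2\mathcal C\times(D_1^{-1},\dots,D_m^{-1})$ saves at least $(c-O(\varepsilon^{1/4}))\|\mathcal E\|_1$. This change is profitable, and it produces a rescaling. ∎

### 3.3 | The counterexample

**Theorem 1.** *Let $m\ge3$ and $\lambda_0>0$. There are $r,\mu,C$, depending only on $m$ and $\lambda_0$, such that for all integers $1\le N\le n/C$ some $\mu$-regular $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ of Tucker rank $(r,\dots,r)$ has the following property. Suppose that $|\Omega\cap[N]^m|\le N/2$ and that either*

(a) *$\lambda\ge\lambda_0/\sqrt N$, with arbitrary $r_1,\dots,r_m$; or*

(b) *$r_i>r$ for all $i$, with arbitrary $\lambda>0$.*

*Then (2) does not return $\mathcal X$. Nor does it return any $\mathcal Y$ that equals $\mathcal X$ outside $[N]^m$ and satisfies $\|\mathcal Y-\mathcal X\|_\infty\le\|\mathcal X\|_\infty/C$.*

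*Proof.* Take $K\ge\max(10^4,m^2,121m^2/\lambda_0^2)$ and fix $\varepsilon$ from Lemma 4. Constants may now depend on $m$ and $\lambda_0$. Put $\nu=\lfloor(n-N)/r\rfloor$ and $t=N/\nu$, so that $t=O(1/C)$. We use the objective $f_\nu$ of (4).

*The tensor.* Let $u$ be the row vector equal to $1/Q$ on $\mathbb Z_Q$ and to $0$ on $P$. Let $z=e_0-u$, where $0\in\mathbb Z_Q$. Then $z$ lies in the row space of $A^\circ$, say $z=\pi A^\circ$.

Let $\Pi\in\mathbb R^{n\times r}$ have $\pi$ in each of its first $N$ rows, followed by $\nu$ copies of each row of $I_r$ and fewer than $r$ zero rows. Set $\mathcal X=\mathcal T^\circ\times\Pi$. Since $\Pi^T\Pi=\nu(I+t\pi^T\pi)$ and the rows of $\Pi$ are bounded, $\mathcal X$ has Tucker rank $(r,\dots,r)$ and is $\mu$-regular for a constant $\mu$.

Contracting $\mathcal G^\circ$ with $u$ in one mode gives $\varepsilon^2/Q$ times the indicator of $\mathbb Z_Q^{m-1}$. This tensor annihilates the row space of $A^\circ$ in every remaining mode. So for $y_1,\dots,y_m$ in that row space,

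$$\mathcal G^\circ\times(y_1+\theta_1u,\dots,y_m+\theta_mu)=\mathcal G^\circ\times(y_1,\dots,y_m)+\frac{\varepsilon^2}Q\theta_1\cdots\theta_m.\tag{9}$$

*Competitors.* Take a rescaling $(\mathcal G',A')$, where $A_i'=A^\circ D_i$, and sets $S_i\subseteq[N]$. Start from the factors $\Pi A_i'$. In the rows $[N]\setminus S_i$, replace $zD_i$ by $e_0D_i=(z+u)D_i$. By (9), the resulting tensor equals $\mathcal X$ outside $\prod_i([N]\setminus S_i)$.

Put $c_i=\|e_0D_i\|_1$ and $\gamma_i=\|zD_i\|_1-c_i$. For real $\theta$,

$$\|(z+\theta u)D_i\|_1\ge c_i+|1-\theta|\,\frac{0.9K-1.1}Q\ge c_i+0.8\,|1-\theta|.\tag{10}$$

In particular, $\gamma_i\ge0.8$.

Set $\kappa=1/(\lambda\sqrt\nu)\le\sqrt t/\lambda_0$ in case (a), and $\kappa=0$ in case (b). Let $f'=L(\mathcal G',A')+\kappa\sum_i\|A_i'\|_{*,r_i}$. We claim that the objective of the competitor is at most

$$f'+t\Big(\sum_i\big(c_i+\gamma_i|S_i|/N\big)+\frac1{10}+O(\sqrt t)\Big).\tag{11}$$

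Only the TNN terms need checking. In case (b) they vanish, as each factor has rank at most $r+1$. In case (a), factor $i$ is $\Pi A_i'$ plus a matrix of nuclear norm at most $1.1\sqrt{N/Q}$. Since $\|\Pi\|_2=\sqrt\nu(1+O(t))$, (3) bounds the TNN terms by

$$\kappa(1+O(t))\sum_i\|A_i'\|_{*,r_i}+\frac{1.1\,m\,t}{\lambda_0\sqrt Q}.$$

The choice of $K$ now gives (11).

*Minimizers.* Suppose that a minimizer, with core $\mathcal G$ and value $f^*$, returns a tensor $\mathcal Y$ of the excluded kind. Put $\eta=t+\|\mathcal Y-\mathcal X\|_\infty=O(1/C)$.

In factor $i$, average the first $N$ rows to get a vector $v_i$. Average each of the $r$ groups of $\nu$ rows to get a matrix $A_i$ with $r$ rows. Then $\mathcal G\times A=\mathcal T^\circ$. Convexity of the $\ell_1$ norm and (3) give

$$f^*\ge L(\mathcal G,A)+\kappa\sum_i\|A_i\|_{*,r_i}+t\sum_i\|v_i\|_1.$$

Bound (11) with $D_i=I$ and $S_i=[N]$ gives $f^*\le L^\circ+O(\sqrt t)$. For large $C$, Lemma 4 therefore applies. Let $(\mathcal G',A')$ be the rescaling it provides, at distance $\delta$ from $(\mathcal G,A)$. By (3),

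$$f^*\ge f'+(c-\kappa)\delta+t\sum_i\|v_i\|_1.\tag{12}$$

Comparing this with (11), for this rescaling and $S_i=[N]$, gives $\delta=O(t)$ and $v_i=O(1)$.

Write the part of $v_i$ in the columns $P\sqcup\mathbb Z_Q$ as $y_iD_i$. Contractions of $\mathcal G$ with the $v_i$ and with rows of the $A_i$ are averages of entries of $\mathcal Y$. They change by $O(t)$ when $(\mathcal G,A)$ is replaced by $(\mathcal G',A')$.

Use $v_i$ in mode $i$ and the rows $(p,\dots,p)$ in the other modes. This gives $y_i(p)=O(t)$. Using the rows $w_x$ instead gives $y_i(x)-y_i(0)=z(x)-z(0)+O(t)$. Hence $y_i=z+\theta_iu+O(t)$ for some bounded $\theta_i$.

Now use $v_i$ in every mode. By (9), $\theta_1\cdots\theta_m=O(\eta)$, so $\theta_k=O(\eta^{1/m})$ for some $k$. With (10) and (12), this yields

$$f^*\ge f'+t\Big(\sum_ic_i+\gamma_k-O(\eta^{1/m})\Big).$$

Let $S_k$ be the set of $k$th indices of the elements of $\Omega\cap[N]^m$, and let $S_i=\emptyset$ for $i\ne k$. This competitor is feasible and $|S_k|\le N/2$, so

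$$f^*\le f'+t\Big(\sum_ic_i+\frac{\gamma_k}2+\frac1{10}+O(\sqrt t)\Big).$$

Since $\gamma_k\ge0.8$, the last two bounds contradict each other for large $C$. ∎

*Remark* 1. Take $N=1$ and observe everything except the entry $(1,\dots,1)$. Under (a) or (b), every minimizer of (2) misses that entry by more than $\|\mathcal X\|_\infty/C$, uniformly in $n$. Yet $\mathcal X$ is the unique solution of (1). Indeed, every completion contains $\mathcal T^\circ$, so all its ranks are at least $r$. If its first rank equals $r$, then its mode-1 fibers lie in the column space of $\Pi$, and a vector in that space is determined by its last $n-1$ entries.

## 4 | EXACT RECOVERY FOR SMALL WEIGHTS

Let $\mathcal X$ be $\mu$-regular and $n\ge2$. Let $\Omega$ consist of $s$ independent uniform samples $\omega^1,\dots,\omega^s\in[n]^m$. In this section, constants in $O(\cdot)$ depend only on $m$ and $\mu$. Those in $O_M(\cdot)$ may also depend on a parameter $M$.

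Write $\mathcal X=\mathcal S\times U$ with $U_i^TU_i=nI$ and $P_i=U_iU_i^T/n$, and scale so that $\|\mathcal S\|_F=1$. Then the entries of $U_i$, $nP_i$, $\mathcal X$, and the right inverses $S_{(i)}^\dagger$ are all $O(1)$. For a tensor $\mathcal E$ and a matrix or vector $A$ with $n$ rows, put

$$|\mathcal E|=n^{-m}\|\mathcal E\|_1,\qquad|\mathcal E|_\Omega=\frac1s\sum_{k=1}^s|\mathcal E(\omega^k)|,\qquad|A|=\frac1n\|A\|_1.$$

### 4.1 | Sampling estimates

The first lemma is a standard empirical process bound.

**Lemma 5.** *Let $\mathbb A$ be a finite set of tensors whose entries are at most $B$ in modulus and whose mean square entry is at most $B$. Let $0<\eta\le1$. With probability at least $1-2\,\#\mathbb A\,e^{-s\eta^2/(64B)}$, every $\mathcal E\in\operatorname{conv}(\pm\mathbb A)$ satisfies $\big||\mathcal E|_\Omega-|\mathcal E|\big|\le\eta$.*

*Proof.* Let $Z$ be the largest deviation, and let $\epsilon_k$ be independent random signs. Symmetrization and contraction [19, Lemma 6.3 and Theorem 4.12] give

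$$\mathbb E\,e^{\theta sZ/4}\le\mathbb E\exp\Big(\theta\max_{\mathcal A\in\mathbb A}\Big|\sum_k\epsilon_k\mathcal A(\omega^k)\Big|\Big)\le2\,\#\mathbb A\,e^{s\theta^2B}$$

for $0<\theta\le1/B$. The last step uses $\cosh x\le1+x^2$ on $[-1,1]$. Apply Markov's inequality with $\theta=\eta/(8B)$. ∎

The next lemma combines the rank-one sign tensors of Reference 10 with the subspace splitting used in Reference 8. Its error term is proportional to the distance of the factors from the true subspaces, which is what makes exact recovery possible.

**Lemma 6.** *For each $M\ge1$ there is $C_M$ such that, if $s\ge C_Mn\log n$, the following hold with probability at least $1-1/n$.*

(a) *For all $i$ and $x$, at most $2s/n$ samples have $i$th index $x$.*

(b) *Let $(\mathcal G,A)$ be any decomposition in which $\mathcal G$ and every row of every $A_i$ have $\ell_1$ norm at most $M$. Then $\mathcal E=\mathcal G\times A-\mathcal X$ and $d=\sum_i|(I-P_i)A_i|$ satisfy*

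$$|\mathcal E|\le2|\mathcal E|_\Omega+d/M.$$

*Proof.* Let $\eta$ be small in terms of $m,\mu,M$. Each of the four events below fails with probability at most $1/(4n)$ when $C_M$ is large.

First, apply Lemma 5 to the $mn$ tensors $n\mathbf 1_{\{\omega_i=x\}}$, with $B=n$. This gives (a).

Second, apply it to the at most $2^{mn}$ rank-one sign tensors, with $B=1$. Every $\mathcal E$ in (b) lies in $O_M(1)$ times their convex hull, so

$$|\mathcal E|\le|\mathcal E|_\Omega+O_M(\eta).\tag{13}$$

Third, apply it to the $O(n)$ rank-one tensors that have a factor $ne_x$ in one mode and a column of $U_l$ in each other mode $l$. Here $B=O(n)$. Let $\mathbb T$ be their span. Let $\mathsf P_i$ apply $P_l$ in every mode $l\ne i$, and let $\mathsf P_0$ apply it in all modes. Each $\mathcal T\in\mathbb T$ equals $\sum_i\mathsf P_i\mathcal T-(m-1)\mathsf P_0\mathcal T$. Expanding the projectors writes $\mathcal T$ as a combination of these rank-one tensors with coefficients of total size $O(|\mathcal T|)$. Hence

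$$|\mathcal T|\le2|\mathcal T|_\Omega\qquad(\mathcal T\in\mathbb T).\tag{14}$$

Fourth, a binomial variable with mean $a$ exceeds $2a+x$ with probability at most $e^{-x}$. Take a union bound over $i\ne l$ and over sets $I,I'\subseteq[n]$ of sizes $k,k'\ge1$. It shows that the fraction of samples with $\omega_i\in I$ and $\omega_l\in I'$ is always at most $2kk'/n^2+\eta(k+k')/n$. Integrating over level sets, we get

$$\frac1s\sum_k\phi(\omega_i^k)\psi(\omega_l^k)\le2|\phi||\psi|+O_M(\eta)(|\phi|+|\psi|)\tag{15}$$

for all nonnegative $\phi,\psi\in\mathbb R^n$ with entries $O_M(1)$.

Now expand $A_i=P_iA_i+(I-P_i)A_i$ in every mode. All rows of both parts are $O_M(1)$. We obtain $\mathcal E=\mathcal T+\mathcal R$, where $\mathcal T\in\mathbb T$ and $\mathcal R$ collects the terms with $I-P_i$ in at least two modes. If $\phi_i(x)$ is the $\ell_1$ norm of row $x$ of $(I-P_i)A_i$, then

$$|\mathcal R(\omega)|\le O_M(1)\sum_{i<l}\phi_i(\omega_i)\phi_l(\omega_l).$$

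By (14) and (15),

$$|\mathcal E|\le2|\mathcal E|_\Omega+2|\mathcal R|_\Omega+|\mathcal R|\le2|\mathcal E|_\Omega+O_M(d+\eta)\,d.$$

This proves (b) when $d$ and $\eta$ are below some $d_0(M)>0$. When $d\ge d_0(M)$, (b) follows from (13) if $\eta$ is small enough. ∎

### 4.2 | Recovery analysis

We follow the familiar route from an error bound to an exact penalty; see Reference 13 for rank constraints. The difficulty here is that a minimizer may have many columns and a few very large rows. We remove these, and show that the $\ell_1$ terms pay for the repair.

**Theorem 2.** *For $m\ge3$ and $\mu\ge1$ there are $c,C>0$ with the following property. Let $\mathcal X$ be $\mu$-regular, let $(r_1,\dots,r_m)$ be its Tucker rank, and let $s\ge Cn\log n$. With probability at least $1-1/n$, model (2) recovers $\mathcal X$ for all $0<\lambda\le c/\sqrt n$.*

*Proof.* Let $M$ be a large constant and assume the conclusions of Lemma 6. Let $(\mathcal G,A)$ be a feasible minimizer of

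$$f_n=\|\mathcal G\|_1+\sum_i|A_i|+h,\qquad h=\frac1{\lambda n}\sum_i\|A_i\|_{*,r_i}.$$

Comparison with $(\mathcal S,U)$ gives $f_n(\mathcal G,A)=O(1)$.

*Step 1: trimming.* Set to zero every row of every $A_i$ whose $\ell_1$ norm exceeds $M$. Let $b$ be the resulting decrease of $\sum_i|A_i|$. Next set to zero every remaining column $y$ with $|y|<M^{-m}$, together with all core entries that use such a column. Let $g$ be the decrease of $\|\mathcal G\|_1$. Call the result $(\tilde{\mathcal G},\tilde A)$, and put

$$\mathcal E=\tilde{\mathcal G}\times\tilde A-\mathcal X,\qquad d=\sum_i|(I-P_i)\tilde A_i|,\qquad\delta=\frac{b+g+h}M=O(1/M).$$

At most $nb/M$ rows were removed. By Lemma 6(a), they meet a fraction at most $2b/M$ of the samples, and there $\mathcal E=-\mathcal X$ is bounded. On the other samples, $\mathcal E$ comes only from the deleted core entries. Each of these multiplies a column whose sample average in modulus is at most $2M^{-m}$, and $m-1$ further entries bounded by $M$. Thus

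$$|\mathcal E|_\Omega\le O(b/M)+2g/M=O(\delta).\tag{16}$$

The matrix $\tilde A_i$ has $O(M^m)$ nonzero columns. Truncating its singular value decomposition gives $\tilde A_i=L_i+R_i$, where $\operatorname{rank}L_i\le r_i$ and $R_i$ is supported on those columns. By (3), $\|R_i\|_F\le\lambda nh$. Hence, if $c$ is small in terms of $M$,

$$|R_i|=O(M^{m/2})\,\lambda\sqrt n\,h\le\delta.\tag{17}$$

*Step 2: the column spaces.* Let $Z_i=n^{1-m}\big(\bigotimes_{l\ne i}U_l\big)S_{(i)}^\dagger$, with Kronecker products ordered as in the unfolding. Then $X_{(i)}Z_i=U_i$, and the entries of $Z_i$ are $O(n^{1-m})$. The matrix $\Theta_i=\tilde G_{(i)}\big(\bigotimes_{l\ne i}\tilde A_l\big)^TZ_i$ satisfies

$$\|\Theta_i\|_1=O(1),\qquad\tilde A_i\Theta_i=U_i+E_{(i)}Z_i,\qquad|E_{(i)}Z_i|=O(|\mathcal E|).\tag{18}$$

So $L_i\Theta_i=U_i+F_i$ with $|F_i|=O(|\mathcal E|+\delta)$.

For every vector $z$ we have $\|z\|_2^2=\|U_iz\|_2^2/n\le\sqrt\mu\,\|z\|_2|U_iz|$. Suppose that $|F_i|\le1/(2\sqrt\mu)$. Then $\|z\|_2\le2\sqrt\mu\,|(U_i+F_i)z|$, so $U_i+F_i$ has rank $r_i$ and the same column space as $L_i$. Each column $y=(U_i+F_i)z$ of $L_i$ then satisfies

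$$|(I-P_i)y|=|(I-P_i)F_iz|=O(|F_i|\,|y|).$$

Summing over the columns gives $|(I-P_i)L_i|=O(|F_i|)$. For larger $|F_i|$ this bound is immediate from $|L_i|=O(1)$. With (17), we conclude that $d=O(|\mathcal E|+\delta)$.

Lemma 6(b) and (16) give $|\mathcal E|\le O(\delta)+d/M$. The implied constants do not depend on $M$, so for large $M$

$$|\mathcal E|+d=O(\delta).\tag{19}$$

*Step 3: repair.* Put $T_i=U_i^T\tilde A_i/n$, and replace $\tilde A_i$ by $P_i\tilde A_i=U_iT_i$. The new factors have rank at most $r_i$, and their cost exceeds $\sum_i|\tilde A_i|$ by at most $d$.

By (18) and (19), $T_i\Theta_i=I+O(1/M)$. So $T_i$ has a right inverse $T_i^+$ of $\ell_1$ norm $O(1)$. Moreover, $\mathcal S-\tilde{\mathcal G}\times T=O(|\mathcal E|)$. Adding $(\mathcal S-\tilde{\mathcal G}\times T)\times T^+$ to the core therefore costs $O(\delta)$, and it yields an exact decomposition of $\mathcal X$.

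This decomposition is feasible, its TNN terms vanish, and its objective is at most

$$f_n(\mathcal G,A)-(b+g+h)+O(\delta)=f_n(\mathcal G,A)-M\delta+O(\delta).$$

For large $M$, minimality forces $\delta=0$. Then $b=g=0$, so trimming did not change the product, and $\mathcal E=0$ by (19). Hence $\mathcal G\times A=\mathcal X$. ∎

## 5 | SAMPLE COMPLEXITY

Let $s^*(n,\lambda)$ be the least $s$ such that each $\mu$-regular tensor is recovered by (2) with probability at least $1/2$, when the $r_i$ are its Tucker ranks.

**Corollary 1.** *Fix $m\ge3$ and a sufficiently large $\mu$. There is $c>0$ such that, for all large $n$,*

$$\begin{aligned}s^*(n,\lambda)&=\Theta(n\log n)&&\text{if }0<\lambda\le c/\sqrt n,\\ s^*(n,\lambda)&\ge c\,n^m\min(1,\lambda)^{2(m-1)}&&\text{for all }\lambda>0.\end{aligned}$$

*Proof.* The upper bound is Theorem 2. If $s\le\frac12n\log n$, then with probability tending to one some value of the first index is never sampled. By (3), every minimizer sets the corresponding row of $V_1$ to zero. So the all-ones tensor is not recovered, and $s^*\ge\frac12n\log n$ for every $\lambda$.

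For the second bound, use Theorem 1 with $\lambda_0=1$ and $N=\lceil\lambda^{-2}\rceil\le2\min(1,\lambda)^{-2}$. If $N>n/C$, the asserted bound is $O(n)$ and has just been proved. Otherwise, Markov's inequality gives

$$\Pr\big(|\Omega\cap[N]^m|>N/2\big)\le2sN^{m-1}/n^m.$$

Recovery with probability $1/2$ therefore requires $s\ge n^m/(4N^{m-1})$. ∎

For example, let $m=3$ and $\lambda=n^{-a}$. The worst-case sample size is $\Theta(n\log n)$ for $a>1/2$, and at least of order $n^{3-4a}$ for $0\le a<1/2$.

The threshold concerns exact recovery only. The argument of Reference 10 shows that most entries are approximately right for every weight.

**Proposition 1.** *Let $\mathcal X$ be $\mu$-regular, let $r_i\ge\operatorname{rank}X_{(i)}$ for all $i$, and let $\alpha,\lambda>0$. If $s\ge C(m,\mu,\alpha)\,n$, then with probability at least $1-e^{-n}$ every tensor returned by (2) is within $\alpha\|\mathcal X\|_\infty$ of $\mathcal X$ on all but $\alpha n^m$ entries.*

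*Proof.* We use Lemma 5 only for the sign tensors, which needs $s\ge Cn/\eta^2$. As before, a minimizer has $f_n=O(1)$. Set its rows of $\ell_1$ norm above $M$ to zero, and call the new product $\mathcal Y'$. This affects a fraction $O(1/M)$ of all entries.

The indicator of a set $\{\omega_i\in I\}$ is an average of two sign tensors. So a fraction $O(1/M+\eta)$ of the samples is affected. We have $\mathcal Y'=0$ on these samples and $\mathcal Y'=\mathcal X$ on the others. By (13), $|\mathcal Y'-\mathcal X|\le O(1/M)+O_M(\eta)$. Choose $M$ large and then $\eta$ small, and apply Markov's inequality, noting that $\|\mathcal X\|_\infty\ge1$. ∎

## 6 | CONCLUSIONS AND FUTURE WORK

For regular tensors of fixed order and known Tucker rank, model (2) has the optimal sample complexity $\Theta(n\log n)$ when $\lambda\le c/\sqrt n$. Its worst-case sample complexity is polynomially larger once $\lambda$ exceeds this scale by a power of $n$. With a fixed weight, or with all ranks overestimated, the model can fail on one missing entry.

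Three questions remain. First, we have no matching upper bound in the range $n^{-1/2}\ll\lambda\ll1$. Second, our counterexample has rank above $2\cdot10^4$ and a very large condition number, although neither depends on $n$. It does not conflict with the experiments of Reference 3, and we do not know whether small or random examples exist. Third, all our results concern global minimizers. The work of Barak and Moitra [20] suggests that finding them from $O(n\log n)$ entries is hard in the worst case, and we do not know how many entries block coordinate descent needs.

## REFERENCES

1. Liu J, Musialski P, Wonka P, Ye J. Tensor completion for estimating missing values in visual data. IEEE Trans Pattern Anal Mach Intell. 2013;35(1):208–20.
2. Gandy S, Recht B, Yamada I. Tensor completion and low-n-rank tensor recovery via convex optimization. Inverse Probl. 2011;27(2):025010.
3. Yu Q, Zhang X, Chen Y, Qi L. Low Tucker rank tensor completion using a symmetric block coordinate descent method. Numer Linear Algebra Appl. 2022;e2464.
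4. Hu Y, Zhang D, Ye J, Li X, He X. Fast and accurate matrix completion via truncated nuclear norm regularization. IEEE Trans Pattern Anal Mach Intell. 2013;35(9):2117–30.
5. Xu Y. Alternating proximal gradient method for sparse nonnegative Tucker decomposition. Math Program Comput. 2015;7(1):39–70.
6. Pan C, Ling C, He H, Qi L, Xu Y. Low-rank and sparse enhanced Tucker decomposition for tensor completion. Preprint; 2020.
7. Zhang X, Ng MK. Sparse nonnegative Tucker decomposition and completion under noisy observations. Preprint; 2022.
8. Yuan M, Zhang CH. Incoherent tensor norms and their applications in higher order tensor completion. arXiv:1606.03504; 2016.
9. Xia D, Yuan M. On polynomial time methods for exact low rank tensor completion. arXiv:1702.06980; 2017.
10. Ghadermarzy N, Plan Y, Yılmaz Ö. Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965; 2017.
11. Hamaguchi H, Tanigawa S. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504; 2024.
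12. Bach F, Mairal J, Ponce J. Convex sparse matrix factorizations. arXiv:0812.1869; 2008.
13. Bi S, Pan S. Error bounds for rank constrained optimization problems and applications. Oper Res Lett. 2016;44(3):336–41.
14. Kolda TG, Bader BW. Tensor decompositions and applications. SIAM Rev. 2009;51(3):455–500.
15. Candès EJ, Recht B. Exact matrix completion via convex optimization. Found Comput Math. 2009;9(6):717–72.
16. Thompson RC. Convex and concave functions of singular values of matrix sums. Pacific J Math. 1976;66(1):285–90.
17. Horn RA, Johnson CR. Topics in matrix analysis. Cambridge: Cambridge University Press; 1991.
18. Fuchs JJ. On sparse representations in arbitrary redundant bases. IEEE Trans Inf Theory. 2004;50(6):1341–4.
19. Ledoux M, Talagrand M. Probability in Banach spaces. Berlin: Springer; 1991.
20. Barak B, Moitra A. Noisy tensor completion via the sum-of-squares hierarchy. arXiv:1501.06521; 2015.
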